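\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\poi}{\operatorname{poi}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wred}{\hat R}

\title{Redundancy of Envelope Classes:\\ A Short Proof via a Length-by-Length Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acharya, Jafarpour, Orlitsky and Suresh approximated the worst-case redundancy of a Poisson-sampled envelope class by a single-letter formula, and used a separate transfer theorem to reach fixed lengths. We replace both steps by one two-sided inequality for the sequences of a given length. Summing it over the lengths proves their single-letter theorem, with a necessary hypothesis that their statement omits. Keeping one length and applying Chebyshev's inequality gives a fixed-length formula with logarithmic error. Their power-law and exponential bounds then follow in a few lines, the former with its exact leading constant.
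\end{abstract}

\section{Introduction}

A lossless code for a countable set corresponds to a distribution $Q$ on that set, and spends $\ln(1/Q(x))$ nats on the outcome $x$. We use nats throughout; dividing by $\ln 2$ converts to bits. When all that is known about the source is that it lies in a class $\cP$, the cost of this ignorance is the \emph{worst-case redundancy}
\[
\wred(\cP)=\inf_Q\ \sup_{P\in\cP}\ \sup_x\ \ln\frac{P(x)}{Q(x)}.
\]
We write $\cP^n$ for the class obtained by drawing $n$ independent samples from a member of $\cP$, and $\cP^{\poi(t)}$ when the number of samples is instead Poisson with mean $t$.

For all distributions on a fixed alphabet of $k$ symbols, $n$ samples cost $\frac{k-1}{2}\ln n+O(1)$~\cite{XB}. For all distributions on an infinite alphabet, no universal code exists~\cite{Kie}. Envelope classes, introduced by Boucheron, Garivier and Gassiat~\cite{BGG}, keep the alphabet infinite and cap the probability of each symbol.

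\section{Envelope Classes: Known Results}

Given nonnegative numbers $f_1,f_2,\ldots$, the envelope class $\cE_f$ consists of the distributions $p$ on the positive integers with $p_i\le f_i$ for all $i$. Its redundancy is infinite if $\sum f_i=\infty$~\cite{BGG}, and it is empty if $\sum f_i<1$. We therefore assume $1\le\sum f_i<\infty$.

The bounds of~\cite{BGG} come from splitting the alphabet into a head and a tail. For $f_i=ci^{-\alpha}$ they determine the redundancy within a factor of order $(\ln n)^{1-1/\alpha}$. The leading term was found for exponential envelopes in~\cite{Bon}, and for further light tails in~\cite{BBG}.

Let $r(\Lambda)$ be the redundancy of the class of Poisson distributions with mean at most $\Lambda$, and put
\[
\Phi_\ell(t)=\sum_{i\ge\ell}r(tf_i),\qquad
l_f=\min\Big\{\ell:\sum_{i\ge\ell}f_i<1\Big\}.
\]
The main theorem of Acharya, Jafarpour, Orlitsky and Suresh~\cite[Theorem~18]{AJOS} states that
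\begin{equation}\label{eq:main}
\Phi_{l_f}(t)\le\wred\big(\cE_f^{\poi(t)}\big)\le\Phi_1(t).
\end{equation}
Its proof reduces sequences to types under both kinds of sampling. It then uses rules for the redundancy of subsets, images and products, with an extension to countable products. Passing to a fixed length takes a second theorem~\cite[Theorem~14]{AJOS}. That theorem uses monotonicity and subadditivity of redundancy, the Poisson median and exponential tail bounds, and its lower bound needs a prior upper bound on the redundancy. Together the two theorems give the order $n^{1/\alpha}$ for power laws, with constants at most a factor $4$ apart.

Ben-Hamou, Boucheron and Gassiat~\cite{BHBG} later took the same two-step route for expected redundancy. Yang and Barron~\cite{YB} built codes from tilted Poisson maximum likelihoods, and obtained for envelope classes an upper bound of the same order as that of~\cite{BGG}.

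\section{New Results and Techniques}

The lower bound in~\eqref{eq:main} needs a hypothesis. For $f=(\frac12,\frac12,0,\ldots)$ the class has one member and redundancy $0$, whereas $\Phi_{l_f}(t)=r(t/2)>0$. The proof in~\cite{AJOS} takes for granted that every choice of $p_i\in[0,f_i]$, $i\ge l_f$, extends to a member of $\cE_f$. This is true exactly when $\sum_{i<l_f}f_i\ge1$. Accordingly, we call $\ell$ a \emph{cut} if
\[
\sum_{i<\ell}f_i\ge1
\qquad\text{and}\qquad
\delta:=1-\sum_{i\ge\ell}f_i>0.
\]
The symbols $i<\ell$ form the \emph{head}, and the others the \emph{tail}. If $\sum f_i>1$, every large $\ell$ is a cut.

Theorem~\ref{thm:poisson} proves the upper bound in~\eqref{eq:main} for every envelope, and the lower bound at every cut. It thus gives~\eqref{eq:main} exactly whenever the tacit assumption of~\cite{AJOS} holds. Section~\ref{sec:note} treats the other envelopes with $\sum f_i>1$: there~\eqref{eq:main} holds up to an additive constant, which cannot in general be dropped.

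The proof rests on Lemma~\ref{lem:key}, which traps the contribution of the length-$n$ sequences between multiples of two probability distributions in $n$. Summing over $n$ gives Theorem~\ref{thm:poisson}. For a fixed length $n$, we choose the Poisson mean so that the lower distribution is centered at $n$, and read off that single term. This gives Theorem~\ref{thm:fixed}. The redundancy rules, the transfer theorem and its ingredients are all unnecessary. In particular, we neither use nor reprove the transfer theorem for general classes.

The shorter route also yields more. Theorem~\ref{thm:fixed} has logarithmic error at fixed length, where $\Phi_1(n)$ can be off by a power of $n$ (Remark~\ref{rem:gap}). Theorem~\ref{thm:power} closes the factor $4$ for power laws. We have not found these two statements in the literature.

Several ingredients are borrowed. The function $r$, and the idea of maximizing Poisson likelihoods one symbol at a time, are from~\cite{AJOS}; our proof of Theorem~\ref{thm:poisson} is a direct form of that idea. Normalized Poisson maximum likelihoods, tuned so that the expected length is $n$, are used in~\cite{YB} for unconstrained distributions. Recentering followed by Chebyshev's inequality is the familiar device behind the lower bound in Cram\'er's theorem. Our contribution is the bound for each length, and its use in place of a transfer theorem.

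\section{Preliminary Results}

\subsection{The Shtarkov Sum}

Let $S(\cP)=\sum_x\sup_{P\in\cP}P(x)$. Shtarkov~\cite{Sht} observed that
\[
\wred(\cP)=\ln S(\cP)\ge0 .
\]
Indeed, summing $\sup_P P(x)\le e^\rho Q(x)$ over $x$ gives $S(\cP)\le e^\rho$, and equality is attained when $Q(x)$ is proportional to $\sup_P P(x)$.

\subsection{Poisson Sampling}

Write $\poi(\lambda,k)=e^{-\lambda}\lambda^k/k!$, with $0^0=1$, and set $\poi(\lambda,k)=0$ for $k<0$. A \emph{type} is a sequence $m=(m_1,m_2,\ldots)$ of nonnegative integers with finite sum $|m|$. If $|m|=n$, then $n!/\prod m_i!$ sequences contain each symbol $i$ exactly $m_i$ times. For any distribution $p$ and any $t>0$, expanding both sides shows that
\begin{equation}\label{eq:factor}
\poi(t,n)\,\frac{n!}{\prod_i m_i!}\prod_i p_i^{m_i}=\prod_i\poi(tp_i,m_i).
\end{equation}
Hence the sequences of length $n$ contribute to $S(\cE_f^{\poi(t)})$ the amount
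\begin{equation}\label{eq:length}
\poi(t,n)\,S(\cE_f^n)=\sum_{|m|=n}\ \sup_{p\in\cE_f}\ \prod_i\poi(tp_i,m_i).
\end{equation}

\subsection{Bounded Poisson Distributions}

As a function of $\lambda$, $\poi(\lambda,k)$ rises until $\lambda=k$ and then falls. Therefore
\[
g_\Lambda(k):=\max_{0\le\lambda\le\Lambda}\poi(\lambda,k)=\poi\big(\min(k,\Lambda),k\big),
\qquad
e^{r(\Lambda)}=\sum_{k\ge0}g_\Lambda(k).
\]
Clearly $r$ is nondecreasing. Since $g_\Lambda(0)=1$ and $g_\Lambda(k)\le\Lambda^k/k!$, it is also continuous, and $0\le r(\Lambda)\le\Lambda$.

\section{The Redundancy of Envelope Classes}

\subsection{Poisson Length}

Fix $t>0$, and let $M_1,M_2,\ldots$ be independent with
\[
\Pr(M_i=k)=e^{-r(tf_i)}g_{tf_i}(k).
\]
The probabilities $\Pr(M_i\ne0)=1-e^{-r(tf_i)}\le tf_i$ are summable, so $M=(M_1,M_2,\ldots)$ is almost surely a type. For a cut $\ell$, put
\[
T=\sum_{i\ge\ell}M_i,\qquad
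\mu=t-\sum_{i\ge\ell}\min(M_i,tf_i)\ \in[\delta t,t].
\]

\begin{Lemma}\label{lem:key}
For every $t>0$, $n\ge0$ and cut $\ell$,
\[
e^{\Phi_\ell(t)}\,\EE\poi(\mu,n-T)\ \le\ \poi(t,n)\,S(\cE_f^n)\ \le\ e^{\Phi_1(t)}\Pr(|M|=n).
\]
The upper bound holds even if there is no cut.
\end{Lemma}

\begin{proof}
The term of~\eqref{eq:length} indexed by $m$ is at most $\prod_i g_{tf_i}(m_i)=e^{\Phi_1(t)}\Pr(M=m)$. This proves the upper bound.

For the lower bound, group the terms of~\eqref{eq:length} by their tail $v=(m_i)_{i\ge\ell}$, and let $\mu_v$ be the value of $\mu$ when $(M_i)_{i\ge\ell}=v$. For the whole group, use the single distribution
\[
p_i=\min\Big(\frac{v_i}{t},f_i\Big)\quad(i\ge\ell),
\qquad
p_i=\frac{\mu_v}{t}\cdot\frac{f_i}{\sum_{j<\ell}f_j}\quad(i<\ell).
\]
It lies in $\cE_f$ because $\ell$ is a cut. The tail factors in~\eqref{eq:length} multiply to
\[
\prod_{i\ge\ell}g_{tf_i}(v_i)=e^{\Phi_\ell(t)}\Pr\big((M_i)_{i\ge\ell}=v\big).
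\]
By the multinomial theorem, the product of the head factors, summed over all heads with total $n-|v|$, is $\poi(\mu_v,n-|v|)$. Now sum over $v$.
\end{proof}

\begin{Theorem}\label{thm:poisson}
For every $t>0$ and every cut $\ell$,
\[
\sum_{i\ge\ell}r(tf_i)\ \le\ \wred\big(\cE_f^{\poi(t)}\big)\ \le\ \sum_{i\ge1}r(tf_i).
\]
The upper bound holds even if there is no cut.
\end{Theorem}

\begin{proof}
Sum Lemma~\ref{lem:key} over $n\ge0$ and take logarithms.
\end{proof}

\subsection{Fixed Length}

To use one term of Lemma~\ref{lem:key}, we need the size of one Poisson probability. Let $a_k=\poi(k,k)$. For $k\ge1$ and $\lambda>0$,
\begin{equation}\label{eq:I}
\poi(\lambda,k)=a_k e^{-I(\lambda,k)},
\qquad
I(\lambda,k):=\lambda-k+k\ln\frac k\lambda\le\frac{(k-\lambda)^2}{\lambda},
\end{equation}
by $\ln x\le x-1$. The $a_k$ decrease from $a_0=1$, since $a_{k+1}/a_k=(1+1/k)^k/e$ for $k\ge1$. Stirling's formula in the form $1\le k!\,(e/k)^k/\sqrt{2\pi k}\le e^{1/(12k)}$~\cite{Rob}, together with $e^{1/(6k)}\le1+1/(2k)$, gives
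\begin{equation}\label{eq:stirling}
\frac1{\sqrt{\pi(2k+1)}}\le a_k\le\frac1{\sqrt{2\pi k}}\qquad(k\ge1).
\end{equation}
The fixed-length counterpart of $\Phi_\ell$ is
\[
\Psi_\ell(n)=\inf_{0<t\le n}\big[\Phi_\ell(t)+I(t,n)\big]\ \le\ \Phi_\ell(n).
\]

\begin{Theorem}\label{thm:fixed}
For every $n\ge1$ and every cut $\ell$,
\[
\Psi_\ell(n)-\frac4{\delta^2}\ \le\ \wred(\cE_f^n)\ \le\ \Psi_1(n)+\frac12\ln(10n).
\]
\end{Theorem}

\begin{proof}
Lemma~\ref{lem:key} gives $a_ne^{-I(t,n)}S(\cE_f^n)\le e^{\Phi_1(t)}$ for every $t$, and $a_n\ge(10n)^{-1/2}$. This is the upper bound.

For the lower bound we may assume $n>4/\delta^2$, because $\Psi_\ell(n)\le\Phi_\ell(n)\le n$. Let
\[
D=T+\mu-t=\sum_{i\ge\ell}(M_i-tf_i)_+ .
\]
For $k>tf_i$ we have $\Pr(M_i=k)\le\poi(tf_i,k)$. A Poisson variable with mean $tf_i$ also has variance $tf_i$, so the first two moments of the $i$th summand are at most $tf_i$. Thus $0\le\EE D\le t$ and, by independence, $\Var D\le t$.

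The mean $\EE D=\sum_{i\ge\ell}\sum_k(k-tf_i)_+\Pr(M_i=k)$ is continuous in $t\in(0,n]$, since its terms are continuous and are dominated by the summable family $k(nf_i)^k/k!$. We can therefore choose $t\in[n/2,n]$ with $t+\EE D=n$. For this $t$, the integer $K=n-T$ satisfies $K-\mu=\EE D-D$. By Chebyshev's inequality,
\begin{equation}\label{eq:event}
|K-\mu|\le\sqrt{2t}\qquad\text{with probability at least }\tfrac12 .
\end{equation}
Since $t>2/\delta^2$, we have $\mu\ge\delta t>\sqrt{2t}$. So on this event $1\le K\le n$, and~\eqref{eq:I} gives $\poi(\mu,K)\ge a_ne^{-2/\delta}$. Lemma~\ref{lem:key} now yields
\[
a_ne^{-I(t,n)}S(\cE_f^n)\ \ge\ \tfrac12\,a_n\,e^{\Phi_\ell(t)-2/\delta}.
\]
Cancel $a_n$, take logarithms, and use $2/\delta+\ln2\le4/\delta^2$.
\end{proof}

\subsection{Evaluating the Bounds}

It remains to estimate $r$. The next lemma is a variant of~\cite[Lemma~17]{AJOS}, proved in the same way.

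\begin{Lemma}\label{lem:r}
If $\Lambda\le1$ then $e^{r(\Lambda)}=2-e^{-\Lambda}$. For all $\Lambda\ge0$,
\[
\sqrt{(2\Lambda+1)/\pi}\ \le\ e^{r(\Lambda)}\ \le\ 2+\sqrt{2\Lambda/\pi}.
\]
\end{Lemma}

\begin{proof}
With $j=\lfloor\Lambda\rfloor$ we have $e^{r(\Lambda)}=1+\sum_{k=1}^{j}a_k+\sum_{k>j}\poi(\Lambda,k)$, which gives the first claim. The last sum lies in $[0,1]$. By~\eqref{eq:stirling} and comparison with integrals, the middle sum lies between $(\sqrt{2j+3}-\sqrt3)/\sqrt\pi$ and $\sqrt{2j/\pi}$. Finally, $3<\pi$ and $2j+3\ge2\Lambda+1$.
\end{proof}

Both $\Phi_1(n)-\Phi_\ell(n)$ and $\Psi_1(n)-\Psi_\ell(n)$ are at most $\sum_{i<\ell}r(nf_i)=O_f(\ln n)$. Thus Theorems~\ref{thm:poisson} and~\ref{thm:fixed} each determine the redundancy within a logarithmic term. For leading terms, the infimum can be avoided.

\begin{Corollary}\label{cor:plain}
Let $\ell$ be a cut and $n_*=n-\sqrt{2n\Phi_\ell(n)}$. Then $n_*/n\to1$, and whenever $n_*>0$,
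\[
\Phi_\ell(n_*)-\frac4{\delta^2}\ \le\ \wred(\cE_f^n)\ \le\ \Phi_1(n)+\frac12\ln(10n).
\]
\end{Corollary}

\begin{proof}
Each $r(nf_i)/n$ is at most $f_i$ and tends to $0$, so $\Phi_\ell(n)=o(n)$. For $t\le n$,
\[
I(t,n)=\int_t^n\frac{n-u}{u}\,du\ge\frac{(n-t)^2}{2n}.
\]
If $t<n_*$, this gives $I(t,n)\ge\Phi_\ell(n)\ge\Phi_\ell(n_*)$. Otherwise $\Phi_\ell(t)\ge\Phi_\ell(n_*)$. Hence $\Psi_\ell(n)\ge\Phi_\ell(n_*)$, and Theorem~\ref{thm:fixed} applies.
\end{proof}

\section{Power Law Envelopes}

For a power law, $\Phi_\ell$ is a Riemann sum, so one calculation serves for both bounds.

\begin{Theorem}\label{thm:power}
Let $f_i=ci^{-\alpha}$ with $\alpha>1$ and $\sum f_i>1$. Then
\[
\wred(\cE_f^n)=(C_\alpha+o(1))\,(cn)^{1/\alpha},
\qquad
C_\alpha=\int_0^\infty r(x^{-\alpha})\,dx .
\]
\end{Theorem}

\begin{proof}
The function $h(x)=r(x^{-\alpha})$ is nonincreasing and at most $x^{-\alpha}$. On $(0,1]$, Lemma~\ref{lem:r} gives $h(x)<\ln3+\frac\alpha2\ln\frac1x$. In particular $h$ is integrable. With $b=(ct)^{1/\alpha}$, the sum $\Phi_\ell(t)=\sum_{i\ge\ell}h(i/b)$ lies between $b\int_{\ell/b}^\infty h$ and $b\int_0^\infty h$. So for each fixed $\ell\ge1$, as $t\to\infty$,
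\begin{equation}\label{eq:riemann}
C_\alpha(ct)^{1/\alpha}-O(\ln t)\le\Phi_\ell(t)\le C_\alpha(ct)^{1/\alpha}.
\end{equation}
Apply Corollary~\ref{cor:plain}.
\end{proof}

\begin{Remark}
Theorem~\ref{thm:power} implies both bounds of~\cite[Theorem~19]{AJOS}, because
\[
\frac\alpha2+\frac1{2(\alpha-1)}-\frac12\ln\frac\pi2\ \le\ C_\alpha\ <\ \frac\alpha2+\frac1{\alpha-1}+\ln3 .
\]
For the right inequality, integrate the two bounds on $h$ above. For the left one, Lemma~\ref{lem:r} gives $r(y)\ge\frac12\ln\frac{2y}\pi+\frac1{6y}$ when $y\ge1$. On $(0,1]$ the function $r(y)=\ln(2-e^{-y})$ is concave, so $r(y)/y$ decreases. This ratio exceeds $\frac12$ at $y=\frac12$ and exceeds $\frac{11}{24}$ at $y=1$, whence $r(y)\ge\frac y2-\frac{y^3}6$ on $(0,1]$. Integrating with $y=x^{-\alpha}$ gives the claimed lower bound plus $\frac1{6(\alpha+1)}-\frac1{6(3\alpha-1)}\ge0$.
\end{Remark}

\begin{Remark}\label{rem:gap}
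One cannot replace $\Psi$ by $\Phi$ in Theorem~\ref{thm:fixed}. Let $A=C_\alpha(cn)^{1/\alpha}$ and $t=n-A/(4\alpha)$. For large $n$, \eqref{eq:riemann} and~\eqref{eq:I} give $\Phi_1(t)\le A-A^2/(4\alpha^2n)$ and $I(t,n)\le A^2/(8\alpha^2n)$. Hence
\[
\Phi_1(n)-\wred(\cE_f^n)\ge\frac{A^2}{8\alpha^2n}-O(\ln n).
\]
For $\alpha<2$ the right side grows like $n^{2/\alpha-1}$.
\end{Remark}

\section{Exponential Envelopes}

The refinement of~\cite{Bon} obtained in~\cite{AJOS} follows in the same manner.

\begin{Theorem}
Let $f_i=ce^{-\alpha i}$ with $\alpha>0$ and $\sum f_i>1$. Then
\[
\wred(\cE_f^n)=\frac{\ln^2n}{4\alpha}+O_{c,\alpha}(\ln n).
\]
\end{Theorem}

\begin{proof}
Let $b=\ln(ct)/\alpha$, so that $tf_i=e^{\alpha(b-i)}$. For $i\le b$, Lemma~\ref{lem:r} gives $r(tf_i)=\frac\alpha2(b-i)+O(1)$. The terms with $i>b$ total at most $1/(1-e^{-\alpha})$. So $\Phi_\ell(t)=\alpha b^2/4+O(b)$ for each fixed $\ell$, and Corollary~\ref{cor:plain} applies.
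\end{proof}

\section{A note on the head of the envelope}\label{sec:note}

Nothing above depends on this section, which returns to the case where $l_f$ is not a cut. The failure of~\eqref{eq:main} is not confined to classes with one member. For $t>2$ take $f=(\frac12+\frac1t,\frac12+\frac1t,0,\ldots)$. Then $S(\cE_f^n)\le(1+2/t)^n$, so $\wred(\cE_f^{\poi(t)})\le2$. Yet $\Phi_{l_f}(t)\ge r(t/2)$, which is unbounded in $t$.

A correction depending on $f$ is therefore unavoidable. Letting the head vary in Lemma~\ref{lem:key} shows that a constant suffices, and also removes the logarithmic gap in Theorem~\ref{thm:fixed}.

\begin{Theorem}
Suppose $\sum f_i>1$. Let $\ell$ be a cut with $\sum_{i<\ell}f_i>1$, and let $d$ be the number of $i<\ell$ with $f_i>0$.
\begin{enumerate}
\item For all $t>0$, \ $\wred(\cE_f^{\poi(t)})\ge\Phi_{l_f}(t)-O_f(1)$.
\item If $d\ge2$, then $\wred(\cE_f^n)=\Psi_\ell(n)+\frac{d-1}2\ln n+O_{f,\ell}(1)$.
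\end{enumerate}
\end{Theorem}

\begin{proof}
Implied constants may depend on $f$ and $\ell$. Let $\cH$ be the class of distributions $q$ on these $d$ symbols with $q_i\le f_i$. It has nonempty interior in the simplex. So for large $k$ there are $\Omega(k^{d-1})$ types $u$ with $|u|=k$ and $u/k\in\cH$. By~\eqref{eq:factor} with $t=n=k$, the distribution $u/k$ gives such a type probability $\prod_i a_{u_i}/a_k\ge a_k^{d-1}$. Hence $S(\cH^k)=\Omega(k^{(d-1)/2})$.

In the proof of Lemma~\ref{lem:key} we may take $p_i=\mu_vq_i/t$ on the head, with $q\in\cH$ chosen separately for each head type. By~\eqref{eq:factor}, and with $K=n-T$, the lower bound becomes
\begin{equation}\label{eq:refined}
\poi(t,n)\,S(\cE_f^n)\ \ge\ e^{\Phi_\ell(t)}\,\EE\big[\poi(\mu,K)\,S(\cH^K)\big],
\end{equation}
where the bracket is $0$ if $K<0$.

For the first part we may assume $t\ge8/\delta$, as $\Phi_{l_f}(t)\le t$. Then $\mu\ge\delta t\ge8$, and by Chebyshev's inequality a Poisson variable with mean $\mu$ is at least $\delta t/2$ with probability at least $\frac12$. Summing~\eqref{eq:refined} over $n$ gives
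\[
\wred(\cE_f^{\poi(t)})\ge\Phi_\ell(t)+\tfrac{d-1}2\ln t-O(1).
\]
Some $f_i$ with $i<l_f$ is positive, so $\Phi_{l_f}(t)-\Phi_\ell(t)$ has at most $d-1$ nonzero terms. Each is at most $\frac12\ln t+O(1)$ by Lemma~\ref{lem:r}. This proves the first part.

For the lower bound in the second part, repeat the proof of Theorem~\ref{thm:fixed} with~\eqref{eq:refined}. For large $n$ the event in~\eqref{eq:event} forces $K\ge\delta n/4$, so we gain a factor $\Omega(n^{(d-1)/2})$.

For the upper bound, a head type $u$ with $|u|=k\le n$ has a coordinate of size at least $k/d$. Since $d\ge2$, \eqref{eq:stirling} gives
\[
\sum_{|u|=k}\prod_i a_{u_i}\le d\,a_{\lceil k/d\rceil}\Big(\sum_{j=0}^k a_j\Big)^{d-1}=O(n^{d/2-1}).
\]
In~\eqref{eq:length}, bound the head factors by $a_{u_i}$ and the tail factors by $g_{tf_i}(m_i)$. This yields $a_ne^{-I(t,n)}S(\cE_f^n)\le O(n^{d/2-1})\,e^{\Phi_\ell(t)}$ uniformly in $t$. Taking logarithms and the infimum over $t$ completes the proof.
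\end{proof}

\end{document}
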